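# Sharp Regularity of Optimal Boundary Controls for Semilinear Elliptic Problems with Pointwise State and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann control of an elliptic equation with a semilinear boundary condition, on a smooth domain of any dimension with connected boundary $\Gamma$. The control enters additively and has a quadratic cost. Pointwise bounds are imposed on the control and on the boundary values of the state. This includes constant state bounds $y_a<0<y_b$ on the whole closed domain. For sufficiently smooth data, we prove that every control satisfying the first order conditions belongs to $C^{0,1/2}(\Gamma)\cap H^1(\Gamma)$. Nothing is assumed about the active sets, and no second order condition is used. Both spaces are optimal in every dimension, even for convex problems with $C^\infty$ data. Under a linearized Slater condition, local optimality and quadratic growth extend from $L^\infty$-neighbourhoods to $L^2$-neighbourhoods.

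**Key words.** Boundary control, pointwise state constraints, optimal regularity, two-norm discrepancy, monotonicity formula

**AMS subject classifications.** 49N60, 49K20, 35J25, 35R35

## 1. Introduction

The multiplier of a pointwise state constraint is a measure, and the optimal control is a truncation of its potential. Such truncations can be discontinuous. Whether optimal controls are more regular than this formula suggests is a basic question for second order analysis and for discretization. For convex problems with ordinary differential equations, Hager [16] proved Lipschitz continuity under an independence condition on the active constraints.

For elliptic boundary control, the difficulty was isolated by Casas, Tröltzsch and Unger [11]. If the state constraints stay away from the boundary, the adjoint state is bounded there, and their sufficient conditions apply in any dimension. If the constraints reach the boundary, their theory is confined to the plane. In both cases it yields optimality in an $L^\infty$-neighbourhood. The restriction to the plane is also present for boundary control in Casas, de los Reyes and Tröltzsch [8].

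The closest regularity results concern distributed controls. Casas and Tröltzsch [10] obtained $H^1$-regularity and showed that Lipschitz continuity can fail. Casas, Mateos and Vexler [9] proved boundedness of the adjoint state under natural assumptions on the data. Boundary controls are known to be Lipschitz continuous for mixed control-state constraints, see Nhu, Tuan, Giang and Huong [21]. For pure state constraints, Krumbiegel, Meyer and Rösch [19] impose the bounds in an interior subdomain, while Gong and Tan [15] replace the $L^2$-cost by an energy norm.

Here the state bounds and the control bounds both act on $\Gamma$, and their active sets may meet in any way. The domain and the data are smooth, and the control enters additively with a quadratic cost; see (A1)–(A3). In this setting we prove the following for every $n\ge2$.

- Every stationary control belongs to $C^{0,1/2}(\Gamma)\cap H^1(\Gamma)$ (Theorem 5.1).
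- An optimal control need not belong to any $C^{0,\theta}(\Gamma)$ with $\theta>1/2$, or to any $W^{1,r}(\Gamma)$ with $r>2$ (Theorem 6.1).
- Under a linearized Slater condition, local optimality in $L^\infty(\Gamma)$ and in $L^2(\Gamma)$ are equivalent, and so are the two notions of quadratic growth (Theorem 6.2).

The main observation is that the optimality system contains a two-phase free boundary problem. The square of the Dirichlet-to-Neumann operator is local up to lower order terms. We deduce that, where a control bound meets the state bound of the same sign, the slack of the control bound and its multiplier are both subsolutions. Since their product vanishes, an argument of Alt–Caffarelli–Friedman type [2], [6] applies. It needs a sharp Friedland–Hayman inequality [14] for functions with disjoint traces. The question of the sharp constant was raised by Terracini, Verzini and Zilio [24, Remark 2.4], and we prove the version we need in the Appendix.

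The exponent $1/2$ is also that of the flux in the Signorini problem, see Athanasopoulos and Caffarelli [3], but their theorem is not used. Our continuity argument and our $H^1$-estimate adapt ideas of Caffarelli and Friedman [5] and of Frehse [13] for the biharmonic obstacle problem. The passage between the two notions of local optimality follows the scheme of Brezis and Nirenberg [4].

## 2. The optimal control problem

The problem (P) is to minimize

$$J(u)=\int_\Omega f(x,y)\,dx+\int_\Gamma g(x,y)\,dS+\frac12\int_\Gamma u^2\,dS \tag{2.1}$$

subject to

$$Ay=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y)+u\ \text{ on }\Gamma, \tag{2.2}$$

$$u_a\le u\le u_b,\qquad y_a\le y\le y_b\qquad\text{on }\Gamma. \tag{2.3}$$

Any positive weight in front of the last integral in (2.1) can be removed by scaling $f$ and $g$. The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with connected $C^\infty$ boundary $\Gamma$. The operator $Ay=-\operatorname{div}(a\nabla y)+a_0y$ has coefficients in $C^\infty(\overline\Omega)$. The matrix $a$ is symmetric and positive definite, $a_0\ge0$, and $a_0\not\equiv0$. By $\partial_\nu$ we denote the outer conormal derivative.

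**(A2)** $f,f_y\in C(\overline\Omega\times\mathbb R)$, $\;g,g_y\in C^1(\Gamma\times\mathbb R)$, $\;b\in C^2(\Gamma\times\mathbb R)$, and $b_y\le0$.

**(A3)** $u_a,u_b\in C^2(\Gamma)$ and $y_a,y_b\in C^3(\Gamma)$, with $u_a<u_b$ and $y_a<y_b$.

Let $\mathcal U^{ad}=\{u\in L^\infty(\Gamma):u_a\le u\le u_b\}$. Equation (2.2) has a unique solution $y=G(u)\in H^1(\Omega)\cap C(\overline\Omega)$. For $p>n-1$, the map $G$ is of class $C^1$ on $L^p(\Gamma)$, and it is bounded on $\mathcal U^{ad}$; see [7], [11].

**Remark 2.1.** If $y_a<0<y_b$ are constants, the maximum principle shows that the state bounds hold on $\Gamma$ exactly when they hold on $\overline\Omega$. They are then never active in $\Omega$. Thus (P) contains the usual problem with constant bounds on the closed domain. We do not treat variable bounds on $\overline\Omega$ whose interior contact points accumulate at $\Gamma$.

We fix $p\ge16n$, with conjugate exponent $p'$, and put
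$$\gamma=1-(n-1)/p\in(15/16,1).$$
Then $W^{1,p}(\Gamma)\subset C^{0,\gamma}(\Gamma)$. Function spaces are taken over $\Gamma$ unless stated otherwise, and $H^{s,r}$ denotes the Bessel potential space. We write $\Gamma_r(x)=\{x'\in\Gamma:|x'-x|<r\}$, and $\Pi_{[\ell,m]}$ for the projection onto an interval.

## 3. First order conditions, reduction to the boundary

Let $Eh$ solve $A(Eh)=0$ with trace $h$, and let $\Lambda=\partial_\nu E$. This is a self-adjoint, invertible, elliptic pseudodifferential operator of order one. The square of its principal symbol is the quadratic form $a(\nu,\nu)a(\xi,\xi)-a(\nu,\xi)^2$. Let $\mathcal D=-\operatorname{div}_\Gamma(\mathfrak a\nabla_\Gamma)$ be the symmetric differential operator with this form as principal symbol, and put

$$B=(1+\mathcal D)^{1/2},\qquad T_t=e^{-tB}.$$

The operators $B$ and $\Lambda$ have the same principal symbol. Hence, for smooth $\chi$, the operators $B\chi-\chi\Lambda$ and $[B,\chi]$ have order zero. They are bounded on $H^{s,r}$ for $1<r<\infty$ and on $C^{k,\theta}$ for $0<\theta<1$. All these operators have smooth kernels off the diagonal. We refer to [23] for these facts. By the maximum principle, $e^{-t\Lambda}$, $e^{-tB^2}$ and $T_t$ are positive contractions on every $L^r$.

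The kernel of $T_t$ is obtained from the heat kernel by subordination:

$$k_t(x,x')=\frac{t}{2\sqrt\pi}\int_0^\infty s^{-3/2}e^{-t^2/4s}\,e^{-sB^2}(x,x')\,ds .$$

This formula, the Gaussian bounds for the heat kernel, and the interior gradient estimate for positive solutions give, for bounded $t>0$,

$$k_t/t\ \text{ is nonincreasing in }t,\qquad k_t\asymp\frac{t}{(t+|x-x'|)^n},\qquad|\nabla_xk_t|\le \frac Ct\,k_t. \tag{3.1}$$

A feasible control $\bar u$ with state $\bar y$ is called *stationary* if there are measures $\mu_a,\mu_b\ge0$, supported in the subsets $C_a=\{\bar y=y_a\}$ and $C_b=\{\bar y=y_b\}$ of $\Gamma$, such that

$$(\Lambda+q)\bar\varphi=h_0+\mu_b-\mu_a,\qquad \bar u=\Pi_{[u_a,u_b]}(-\bar\varphi). \tag{3.2}$$

Here $q=-b_y(\cdot,\bar y)\ge0$ and $h_0=E^*f_y(\cdot,\bar y)+g_y(\cdot,\bar y)$. This is the usual optimality system, written for the trace $\bar\varphi$ of the adjoint state. By [7], a local solution in the sense of $L^\infty$ is stationary if it satisfies the linearized Slater condition:

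**(S)** There is $u_0\in\mathcal U^{ad}$ with $y_a<\bar y+G'(\bar u)(u_0-\bar u)<y_b$ on $\Gamma$.

Since $\Lambda\bar y$ is bounded, we have $\bar y\in W^{1,p}$, $q\in C^{0,\gamma}$ and $h_0\in C^{0,1/2}$, with bounds depending only on the data.

The operator $(\Lambda+q)^{-1}$ is positive and maps measures boundedly into $L^1$. Measures belong to $H^{-1/16,p'}$. Writing $P=(\Lambda+q)^{-1}\mu$ as $\Lambda^{-1}(\mu-qP)$, we therefore get

$$\|P\|_{H^{15/16,p'}}\le C\|\mu\|. \tag{3.3}$$

Iterating the same identity locally shows that $P$ is of class $C^{1,1/2}$ off $\operatorname{supp}\mu$. The bounds depend on $\|\mu\|$, on $\|q\|_{C^{0,\gamma}}$ and on the distance to the support. Likewise, $(\Lambda+q)^{-1}h_0\in C^{1,1/2}$.

Our analysis concerns the *boundary system*

$$\begin{gathered}(\Lambda+q)P=\mu,\qquad v=\Pi_{[\ell,m]}(P),\qquad Bw=v+e,\\ \mu\ge0,\qquad w\ge0,\qquad w=0\ \text{ on }K:=\operatorname{supp}\mu,\end{gathered} \tag{3.4}$$

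where $0\le q\in C^{0,\gamma}$ and $\ell,m,e$ are continuous with $\ell<m$. We call the system *regular* if $\ell,m\in C^{1,1/2}$ and $e\in W^{1,p}$. For a regular system, constants may depend on upper bounds for these three norms and for $\|q\|_{C^{0,\gamma}}$, $\|\mu\|$ and $\|(m-\ell)^{-1}\|_\infty$.

**Lemma 3.1.** *Let $\bar u$ be stationary. There is a regular system (3.4) such that*
$$u_b-\bar u=v-\ell,\qquad \bar u-u_a=m-v$$
*in a neighbourhood of $C_b$ of fixed width. If $\bar u,v\in C^{0,1/4}$, then $e\in C^{1,1/4}$. All bounds depend only on the data, on $\|\mu_a\|+\|\mu_b\|$ and, in the last assertion, on the two Hölder norms.*

*Proof.* The Hölder bound for $\bar y$ bounds the distance between $C_a$ and $C_b$ from below. Choose cutoff functions $\chi_1,\chi_2$ with values in $[0,1]$ such that $\chi_1=1$ near $C_b$, $\chi_2=1$ on $\operatorname{supp}\chi_1$, and $\chi_2=0$ near $C_a$. The widths of these neighbourhoods and the derivatives of the cutoffs can be controlled uniformly.

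Put $\mu=\mu_b$, $P=(\Lambda+q)^{-1}\mu$, $\varphi_1=\bar\varphi-P$, and
$$\ell=-u_b-\chi_2\varphi_1,\qquad m=-u_a-\chi_2\varphi_1,\qquad v=\Pi_{[\ell,m]}(P).$$
Then $\ell,m\in C^{1,1/2}$, and $\bar u=-v-\varphi_1$ where $\chi_2=1$. Since $B^{-1}$ is a contraction on $L^\infty$, the function
$$w=\chi_1(y_b-\bar y)+(1-\chi_1)\big(B^{-1}v+\|v\|_\infty\big)$$
is nonnegative. It vanishes on $K$. From $\Lambda\bar y=b(\cdot,\bar y)+\bar u$ we obtain $Bw=v+e$ with
$$\begin{aligned}e={}&\chi_1\big(\Lambda y_b-b(\cdot,\bar y)+\varphi_1\big)+(B\chi_1-\chi_1\Lambda)(y_b-\bar y)\\&-[B,\chi_1]B^{-1}v+\|v\|_\infty B(1-\chi_1).\end{aligned}$$
Each term belongs to $W^{1,p}$. If $\bar u,v\in C^{0,1/4}$, then $\bar y$ and $B^{-1}v$ belong to $C^{1,1/4}$, and so does $e$. □

The set $C_a$ is treated in the same way after changing the signs of $y$ and $u$.

## 4. Subsolutions and a two-phase theorem

Let $\mathcal S$ be the cone of all $h\in L^\infty$ such that $Bh\le F$ in the sense of distributions for some $F\in L^p$. We put $|h|_{\mathcal S}=\|h\|_\infty+\inf\|F\|_p$. Note that $W^{1,p}\subset\mathcal S\cap(-\mathcal S)$.

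**Lemma 4.1.** *For $h\in\mathcal S$, the limit $h(x):=\lim_{t\to0}T_th(x)$ exists at every point and defines a representative of $h$. It satisfies*

$$h\le T_th+C|h|_{\mathcal S}\,t^\gamma\quad(0<t\le2),\qquad \lim_{t\to0}T_t|h-h(x)|\,(x)=0. \tag{4.1}$$

*Proof.* By (3.1), $-\partial_tT_th\le T_tF\le C\|F\|_p\,t^{\gamma-1}$. Thus $T_th+C'\|F\|_pt^\gamma$ is nondecreasing in $t$. Its limit at $t=0$ equals $h$ almost everywhere, satisfies the first inequality, and is upper semicontinuous. Semicontinuity gives $T_t(h-h(x))_+(x)\to0$. Since also $T_t(h-h(x))(x)\to0$, the last assertion follows. □

We always use these representatives, in $\mathcal S$ and in $-\mathcal S$. By the second part of (4.1), they are compatible with sums, products and truncations.

The next lemma is a form of Kato's inequality.

**Lemma 4.2.** *Let $L\in\{\Lambda,B\}$, let $h,F\in L^1$, and let $\mu\ge0$ be a measure with $Lh\le F+\mu$. Then*
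$$Lh_+\le1_{\{h>0\}}F+\mu.$$
*If $L=B$, the measure in the conclusion may be restricted to the points $x$ at which $T_t1_{\{h>0\}}(x)$ does not tend to $0$ as $t\to0$.*

*Proof.* Positivity of $S_t=e^{-tL}$ gives
$$h_+-S_th_+\le1_{\{h>0\}}(h-S_th)\le1_{\{h>0\}}\int_0^tS_s(F+\mu)\,ds.$$
Test with a smooth $\zeta\ge0$, divide by $t$, and let $t\to0$. The term containing $\mu$ is $\int t^{-1}\int_0^tS_s(1_{\{h>0\}}\zeta)\,ds\,d\mu$. Its integrand is at most $t^{-1}\int_0^tS_s\zeta\,ds$, which tends to $\zeta$ uniformly. The refinement follows by dominated convergence. □

In particular, $h\in\mathcal S$ implies $h_+\in\mathcal S$.

Now consider a system (3.4) and a number $M>0$. Since $\Lambda(M-P)\le M\Lambda1+qP$, Lemma 4.2 gives $\Lambda(M-P)_+\le M(|\Lambda1|+q)$. As $B-\Lambda$ is bounded on $L^p$, we conclude that

$$-\min(P,M)\in\mathcal S,\qquad|-\min(P,M)|_{\mathcal S}\le CM. \tag{4.2}$$

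Letting $M\to\infty$ defines $P(x)\in[0,\infty]$ at every point. We put $v(x)=\Pi_{[\ell(x),m(x)]}(P(x))$. Then $T_tv(x)\to v(x)$ for every $x$.

**Lemma 4.3.** *Let $c\ge0$ and $P\le c$ on $K\cap\Gamma_{2r}(x_0)$, and let $0\le\chi\in C_c^\infty(\Gamma_{2r}(x_0))$. Then $\chi(P-c)_+\in\mathcal S$, with a bound depending only on $r,\chi,c,\|\mu\|$ and $\|q\|_\infty$.*

*Proof.* By (3.3), $BP=\mu+F$ with $F=(B-\Lambda-q)P\in L^{p'}$. For $c'>c$, (4.1) and (4.2) show that $T_t1_{\{P>c'\}}\to0$ on $K\cap\Gamma_{2r}(x_0)$. Apply Lemma 4.2 to $P-c'$ and let $c'\downarrow c$. If $\mu'$ is the part of $\mu$ outside $\Gamma_{2r}(x_0)$, this yields
$$B(P-c)_+\le|F|+\mu',\qquad\text{hence}\qquad 0\le P\le c+B^{-1}(|F|+\mu').$$
If $P\in L^s_{loc}(\Gamma_{2r}(x_0))$ for some $s\in(1,\infty)$, the same holds for $F$. The majorant of $P$ is then locally in $W^{1,s}$. After finitely many applications of the Sobolev embedding, $P$ is locally bounded in $\Gamma_{2r}(x_0)$. Therefore
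$$B(\chi(P-c)_+)\le\chi|F|+[B,\chi](P-c)_+\in L^p.\qquad\square$$

While (4.2) bounds $v$ from below by its averages, the state constraint gives the opposite bound at contact points.

**Lemma 4.4.** *For $x\in K$ and $t>0$,*

$$(v+e)(x)\le\frac1t\int_0^tT_s(v+e)(x)\,ds. \tag{4.3}$$

*Proof.* Since $w(x)=0$, the right-hand side equals $-T_tw(x)/t$. By (3.1) and $w\ge0$, it is nondecreasing in $t$. Its limit at $t=0$ is the left-hand side. □

**Theorem 4.5.** *Suppose that $-\phi\in\mathcal S$ and $\phi_+\in\mathcal S$. Then*
$$\|\phi_+\|_{C^{0,1/4}}\le C\big(|-\phi|_{\mathcal S}+|\phi_+|_{\mathcal S}\big).$$
*If also $B\phi_+\le M$ for a constant $M\ge0$, then*
$$\|\phi_+\|_{C^{0,1/2}}\le C\big(|-\phi|_{\mathcal S}+M\big).$$

The proof is given in Appendix 7.2.

## 5. Regularity of stationary controls

**Theorem 5.1.** *Assume (A1)–(A3), and let $\bar u$ be stationary. Then*

$$\|\bar u\|_{C^{0,1/2}(\Gamma)}+\|\bar u\|_{H^1(\Gamma)}\le C, \tag{5.1}$$

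*where $C$ depends only on the data and on a bound for $\|\mu_a\|+\|\mu_b\|$. Outside the closed set*
$$\{\bar y=y_b,\ \bar u=u_b\}\cup\{\bar y=y_a,\ \bar u=u_a\},$$
*the control is locally Hölder continuous with every exponent less than one.*

We prepare the proof by four lemmas on the system (3.4). The first one gives continuity, and thereby separates the two control bounds.

**Lemma 5.2.** *In every system (3.4), $v$ is continuous. Consider a sequence of such systems in which $\|\mu_j\|$ and $\|q_j\|_\infty$ are bounded and $\ell_j,m_j,e_j$ converge uniformly. Then $(v_j)$ has a uniformly convergent subsequence.*

*Proof.* Denote the limits by $\ell,m,e$. Fix $M\ge1+\sup_j\|m_j\|_\infty$ and put $Q_j=\min(P_j,M)$. By (3.3), a subsequence converges in $L^1$ to some $Q$, and $-Q\in\mathcal S$ by (4.2). Define $v=\Pi_{[\ell,m]}(Q)$ at every point. We claim that

$$x_j\to x_0\quad\Longrightarrow\quad v_j(x_j)\to v(x_0). \tag{5.2}$$

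This implies that $v$ is continuous and that $v_j\to v$ uniformly. Applied to a constant sequence, it also proves the first assertion.

In the inequality $Q_j(x_j)\ge T_tQ_j(x_j)-Ct^\gamma$, let $j\to\infty$ and then $t\to0$. We obtain $\liminf Q_j(x_j)\ge Q(x_0)$, so that $\liminf v_j(x_j)\ge v(x_0)$. The same two limits in (4.3) show, along any subsequence, that

$$\limsup v_j(x_j')\le v(x_0)\qquad\text{if }x_j'\in K_j,\ x_j'\to x_0. \tag{5.3}$$

It remains to prove this upper bound for arbitrary $x_j\to x_0$. It is trivial if $v(x_0)=m(x_0)$. Otherwise $0\le Q(x_0)\le v(x_0)$, and we choose $c$ with $v(x_0)<c<m(x_0)$. By (5.3), there is $r>0$ such that $v_j\le c<m_j$ on $K_j\cap\Gamma_{2r}(x_0)$ for large $j$. Hence $P_j\le c$ on this set.

Take a cutoff $\chi$ as in Lemma 4.3, equal to one near $x_0$. The functions $h_j=\chi(P_j-c)_+$ are bounded in $\mathcal S$. Since $M-c\ge1$, they satisfy $h_j\le C(Q_j-c)_+$. Now (4.1) gives
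$$\limsup_jh_j(x_j)\le C\,T_t(Q-c)_+(x_0)+Ct^\gamma.$$
The right-hand side tends to zero with $t$, because $Q(x_0)<c$. Thus $\limsup v_j(x_j)\le\max(c,\ell(x_0))=c$. Letting $c\downarrow v(x_0)$ proves (5.2). □

For regular systems, Lemma 5.2 provides a modulus of continuity of $v$ that depends only on the bounds listed after (3.4). There is therefore a small $r_0>0$, depending only on these bounds, such that on each set $\Gamma_{4r_0}(x_0)$ we have $v>\ell$ throughout or $v<m$ throughout.

**Lemma 5.3.** *Let the system be regular, $x_0\in K$, and $v>\ell$ on $\Gamma_{4r_0}(x_0)$. Then $\|v\|_{C^{0,\gamma}(\Gamma_{r_0}(x_0))}\le C$.*

*Proof.* On $\Gamma_{4r_0}(x_0)$, $v$ agrees with $\tilde v=\min(P,m)$. By (4.2) and Lemma 4.2, $-\tilde v\in\mathcal S$. Thus $\tilde v=v_0+z$, where $z\in W^{1,p}$ and $\sigma=Bv_0$ is a nonnegative measure.

*Step 1: contact points.* Let $x_1\in K\cap\Gamma_{2r_0}(x_0)$, and put
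$$I(t)=v_0(x_1)-T_tv_0(x_1)=\int_0^tT_s\sigma(x_1)\,ds.$$
We have $|T_s(v-\tilde v)(x_1)|\le Cs$ and $|T_s(z+e)-(z+e)|\le Cs^\gamma$. By (4.3), the mean of $I$ over $(0,2t)$ is therefore at most $Ct^\gamma$. The function $I$ is nonnegative and nondecreasing, and $k_s\ge(s/t)k_t$ for $s\le t$. Consequently,
$$\tfrac t2\,T_t\sigma(x_1)\le I(t)\le Ct^\gamma\qquad(0<t\le1).$$
Let $t=|x-x_1|\le1$. From $T_tv_0=T_1v_0+\int_t^1T_s\sigma\,ds$ and (3.1), we get
$$|T_tv_0(x)-T_tv_0(x_1)|\le Ct+Ct\int_t^1s^{\gamma-2}ds\le Ct^\gamma.$$
Since $v_0\ge T_tv_0$, it follows that $v_0(x)\ge v_0(x_1)-Ct^\gamma$. For a suitable $C_1$ we thus have

$$Z:=\tilde v-\tilde v(x_1)+C_1|\cdot-x_1|^\gamma\ge0\ \text{ on }\Gamma,\qquad T_tZ(x_1)\le Ct^\gamma, \tag{5.4}$$

where the second inequality follows from (4.1) and (3.1). Exchanging two contact points in the first inequality gives the Hölder estimate on $K\cap\Gamma_{2r_0}(x_0)$.

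*Step 2: other points.* Let $x\in\Gamma_{r_0}(x_0)\setminus K$, let $x_1$ be a nearest point of $K$, and put $r=|x-x_1|$. We show that

$$|\tilde v(x)-\tilde v(x_1)|\le Cr^\gamma,\qquad[\tilde v]_{C^{0,\gamma}(\Gamma_{r/4}(x))}\le C. \tag{5.5}$$

By (5.4) with $t=r$ and (3.1), some $x'\in\Gamma_{r/2}(x)$ satisfies $|\tilde v(x')-\tilde v(x_1)|\le Cr^\gamma$. If $\tilde v=m$ on $\Gamma_{r/2}(x)$, this proves (5.5).

Otherwise $P\le\tilde v(x_1)+Cr^\gamma$ at some point of $\Gamma_{r/2}(x)$. Indeed, we may take $x'$ if $\tilde v(x')=P(x')$, and any point with $P<m$ if $\tilde v(x')=m(x')$. The operator $E$ is positive and maps $C^{0,\gamma}(\Gamma)$ into $C^{0,\gamma}(\overline\Omega)$. Hence $P\ge\tilde v$ and (5.4) show that
$$Y=EP-\tilde v(x_1)+C_2r^\gamma$$
is nonnegative in the part of $\Omega$ within distance $r$ of $x$. On this set $AY$ is bounded, and $\partial_\nu Y+qY$ is bounded on $\Gamma_r(x)$, uniformly in $x$. The Harnack inequality and the local $C^{0,\gamma}$-estimate for conormal problems [20] give
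$$\sup_{\Gamma_{r/4}(x)}Y+r^\gamma[Y]_{C^{0,\gamma}(\Gamma_{r/4}(x))}\le C\Big(\inf_{\Gamma_{r/2}(x)}Y+r\Big)\le Cr^\gamma.$$
This proves (5.5).

Finally, take two points of $\Gamma_{r_0}(x_0)$. If their distance is less than a quarter of the larger of their distances to $K$, use the second estimate in (5.5). Otherwise pass to nearest points of $K$, and use the first estimate together with Step 1. □

The next lemma exhibits the two-phase structure.

**Lemma 5.4.** *Let the system be regular and $v<m$ on $\Gamma_{4r_0}(x_0)$. Then $\|v\|_{C^{0,1/4}(\Gamma_{r_0}(x_0))}\le C$. If $v\in C^{0,1/4}(\Gamma)$ and $e\in C^{1,1/4}(\Gamma)$, then $\|v\|_{C^{0,1/2}(\Gamma_{r_0}(x_0))}\le C$, with $C$ depending also on these two norms.*

*Proof.* On $\Gamma_{4r_0}(x_0)$ we have $0\le P<m$ and $v-\ell=(P-\ell)_+$. Let $0\le\chi\in C_c^\infty(\Gamma_{2r_0}(x_0))$ equal one on $\Gamma_{r_0}(x_0)$. Put $\phi=\chi(P-\ell)$ and $R=B\chi-\chi\Lambda$. The operator $R$ is smoothing on functions that vanish near $\operatorname{supp}\chi$. Hence $R(P-\ell)$ and $R(P-\ell)_+$ belong to $L^p$. The identity
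$$B\phi=\chi\mu-\chi(qP+\Lambda\ell)+R(P-\ell)$$
shows that $-\phi\in\mathcal S$. Lemma 4.2 gives $\Lambda(P-\ell)_+\le|\Lambda\ell|+\mu$, and so
$$B\phi_+\le F_1:=\chi|\Lambda\ell|+R(P-\ell)_+\qquad\text{in }\Gamma\setminus K.$$

We use the state equation to extend such an inequality across $K$. The function $\tilde w=\chi w\in W^{1,p}$ is nonnegative and vanishes on $K$. It satisfies
$$B\tilde w=\phi_++e_1,\qquad e_1=\chi(\ell+e)+[B,\chi]w\in W^{1,p}.$$
Applying $B$ once more, we find

$$(1+\mathcal D)\tilde w\le F_2:=|F_1|+|Be_1|\qquad\text{in the open set }\{\tilde w>0\}. \tag{5.6}$$

The operator in (5.6) is local. Test with $\zeta\min\{(\tilde w-\varepsilon)_+/\varepsilon,1\}$, where $\zeta\ge0$ is smooth. Drop the nonnegative term that is quadratic in $\nabla\tilde w$, and let $\varepsilon\to0$. Since $\nabla\tilde w=0$ almost everywhere on $\{\tilde w=0\}$, we obtain (5.6) on all of $\Gamma$. Therefore

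$$B\phi_+\le|F_1|+2|Be_1|\qquad\text{on }\Gamma. \tag{5.7}$$

Thus $\phi_+\in\mathcal S$, and the first part of Theorem 4.5 applies.

Under the additional assumptions, $w$ and $e_1$ belong to $C^{1,1/4}$, and $(P-\ell)_+$ is Hölder continuous near $\operatorname{supp}\chi$. The right-hand side of (5.7) is then bounded, and the second part of Theorem 4.5 applies. □

**Lemma 5.5.** *Let the system be regular, with $v\in C^{0,1/2}$ and $e\in C^{1,1/4}$. Then $\|v\|_{H^1}\le C$, with $C$ depending also on these two norms.*

*Proof.* Put $D_s=(1-e^{-sB^2})/s=M_sB^2$. The operator $M_s=s^{-1}\int_0^se^{-\tau B^2}d\tau$ is a contraction on every $L^r$. If $z\ge0$ is continuous, then $D_sz\le0$ on $\{z=0\}$. We use this for $z=m-v$ and $z=v-\ell$. As $v=P-(P-m)_++(\ell-P)_+$, we get

$$\langle D_sv,v\rangle\le\langle D_sv,P\rangle-\langle D_sm,(P-m)_+\rangle+\langle D_s\ell,(\ell-P)_+\rangle. \tag{5.8}$$

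By (3.3), $P$ lies in the Slobodeckij space $W^{7/8,p'}\subset H^{3/4,p'}$. The former space is stable under truncation and under multiplication by $q\in C^{0,\gamma}$. Hence $(P-m)_+$, $(\ell-P)_+$ and $F=(B-\Lambda-q)P$ are bounded in $H^{3/4,p'}$. Since $\ell,m\in H^{5/4,p}$, the last two terms of (5.8) are bounded uniformly in $s$.

For the first term we use $BP=\mu+F$ and $B^{-1}v=w-B^{-1}e$:
$$\langle D_sv,P\rangle=\langle D_sw,\mu\rangle-\langle M_sBe,\mu\rangle+\langle M_sB^{1/4}v,B^{3/4}F\rangle.$$
Here $\langle D_sw,\mu\rangle\le0$. The other terms are bounded, because $Be$ is continuous and $v\in H^{1/4,p}$. By the spectral theorem, $\langle D_sv,v\rangle$ increases to $\|Bv\|_2^2$ as $s\downarrow0$. □

*Proof of Theorem 5.1.* Consider the two systems that Lemma 3.1 associates with $C_a$ and $C_b$. In each of them, $v$ is uniformly Lipschitz at distance at least $r_0/2$ from $K$. Lemma 5.3 and the first part of Lemma 5.4 therefore bound $v$ in $C^{0,1/4}$. Away from $C_a\cup C_b$, the control is Lipschitz by (3.2). Hence $\bar u$ is bounded in $C^{0,1/4}$.

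Lemma 3.1 now bounds $e$ in $C^{1,1/4}$. Lemma 5.3 and the second part of Lemma 5.4 give the $C^{0,1/2}$-bound, and Lemma 5.5 gives the $H^1$-bound.

At a point of $C_b$ with $\bar u<u_b$ we have $v>\ell$. Either this point lies outside $K$, or Lemma 5.3 applies with a sufficiently small radius. The same holds for $C_a$. Since $p$ may be taken arbitrarily large, the last assertion follows. □

**Remark 5.6.** If $\bar u>u_a$ on $C_b$ and $\bar u<u_b$ on $C_a$, continuity gives $0\le P<m$ near $K$ in both systems. Then $\bar\varphi\in L^\infty(\Gamma)$, which is hypothesis (A4)(i) of [11]. Theorem 5.1 does not require this.

## 6. Sharpness, and local optimality in $L^2$

**Theorem 6.1.** *For every $n\ge2$ there is a strictly convex linear-quadratic problem (P), with constant bounds and satisfying (A1)–(A3) and (S), whose optimal control belongs to no space $C^{0,\theta}(\Gamma)$ with $\theta>1/2$ and to no space $W^{1,r}(\Gamma)$ with $r>2$. There is such an example with all data of class $C^\infty$, and there is one with $A=-\Delta+1$.*

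*Proof. Step 1: a solution in the half-plane.* The complete elliptic integral
$$\mathsf K(z)=\int_0^{\pi/2}(1-z\sin^2\vartheta)^{-1/2}d\vartheta$$
is holomorphic in $\mathbb C\setminus[1,\infty)$, is positive on $(-\infty,1)$, and has a logarithmic singularity at $1$. For $s>1$,
$$\operatorname{Re}\mathsf K(s\pm i0)>0,\qquad\operatorname{Im}\mathsf K(s\pm i0)=\pm\mathsf K(1-s).$$
Its $j$-th derivative is $O(|z|^{-1/2-j}\log|z|)$ at infinity, up to the cut. See [22, §§19.7, 19.12].

For $z=s+it$ with $t\ge0$, define the harmonic functions
$$\Phi=-\operatorname{Re}\int_1^z\mathsf K(1-\zeta)\,d\zeta,\qquad W=\operatorname{Re}\int_0^z(z-\zeta)\big(\mathsf K(\zeta)-i\mathsf K(1-\zeta)\big)\,d\zeta.$$
On the line $t=0$, the function $\Phi$ is strictly decreasing and vanishes at $s=1$. The formulas above give, on this line,
$$-\Phi_t=\mathsf K(s)1_{\{s<0\}},\qquad W_{ss}=\operatorname{Re}\mathsf K(s+i0)\,1_{\{s>0\}},\qquad-W_{ts}=\Phi_s1_{\{s<1\}}.$$
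Consequently, on $t=0$,

$$W\ge0,\qquad-\Phi_t\ge0,\qquad W\Phi_t=0,\qquad-W_t=\Phi_+-\Phi(0). \tag{6.1}$$

For $0<\eta<1/2$, the functions
$$\Phi^\eta(z)=\frac{\eta^{1/2}}{|\log\eta|}\Phi(z/\eta),\qquad W^\eta(z)=\frac{\eta^{3/2}}{|\log\eta|}W(z/\eta)$$
also satisfy (6.1). As $\eta\to0$, they remain bounded with all derivatives on compact subsets of $\{t\ge0\}\setminus\{0\}$. For $|z|\le1$,

$$|\nabla\Phi^\eta|+|\nabla^2W^\eta|\le C\big(|z|^{-1/2}+|z-\eta|^{-1/2}\big). \tag{6.2}$$

*Step 2: superposition.* Let $D$ be a smooth, bounded, simply connected planar domain with closure in $\{(s,\varrho):\varrho>0\}$, which coincides with $\{\varrho>1\}$ near $(0,1)$. Put $\Omega=D$ if $n=2$, and otherwise
$$\Omega=\{(s,x')\in\mathbb R\times\mathbb R^{n-1}:(s,|x'|)\in D\},\qquad\varrho=|x'|.$$
Take $a=\varrho^{2-n}I$, and let $a_0$ vanish near $\{s=0,\varrho=1\}$. In this neighbourhood put $t=\varrho-1$. Harmonic functions of $(s,t)$ then solve $AY=0$, and $\partial_\nu=-\partial_t$ on $\Gamma$.

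In the same neighbourhood, choose disjoint half-discs with centres $s_k$, $k\in\mathbb N$, on the line $t=0$. Let $\chi_k\ge0$ be radial cutoffs supported in them and equal to one near $s_k$. Let $w_k$ and $\phi_k$ be the traces of $\varepsilon_k\chi_kW^{\eta_k}(\cdot-s_k)$ and $\varepsilon_k\chi_k\Phi^{\eta_k}(\cdot-s_k)$. Green's formula $\Lambda(Y|_\Gamma)=\partial_\nu Y+E^*(AY)$ and (6.1) give
$$\Lambda w_k=(\phi_k)_++e_k,\qquad\Lambda\phi_k=\mu_k+h_k,\qquad w_k\ge0,\quad\mu_k\ge0,\quad w_k\mu_k=0,$$
with smooth $e_k$ and $h_k$. Moreover,
$$\|e_k\|_{C^k}+\|h_k\|_{C^k}+\|w_k\|_\infty+\|\phi_k\|_\infty+\|\mu_k\|_{L^1}\le C_k\varepsilon_k,$$
where $C_k$ is independent of $\eta_k$ once $\eta_k$ is small. First choose $\varepsilon_k=2^{-k}/C_k$. Then choose $\eta_k$ so small that also

$$\varepsilon_k\,\eta_k^{-1/k}/|\log\eta_k|\ge k. \tag{6.3}$$

Denote the sums over $k$ by $w,\phi,\mu,e,h$. Then $e,h\in C^\infty$, $0\le w\le1$ and $|\phi|\le1$. Since the half-discs are disjoint, $\Lambda w=\phi_++e$, $\Lambda\phi=\mu+h$ and $w\mu=0$.

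*Step 3: the control problem.* Take
$$f=0,\quad g=h(x)y,\quad b=\Lambda1-e,\quad[u_a,u_b]=[-2,0],\quad[y_a,y_b]=[-1,1].$$
The control $\bar u=-\phi_+$ has the state $E(1-w)$. It satisfies (3.2) with $\bar\varphi=\phi$, $\mu_b=\mu$ and $\mu_a=0$. By strict convexity, it is the unique solution. Condition (S) holds with $u_0=\bar u-\varepsilon$ for small $\varepsilon>0$.

Between $s_k$ and $s_k+\eta_k$, the control changes by $\Phi(0)\varepsilon_k\eta_k^{1/2}/|\log\eta_k|$. Hence, for every $k$,
$$[\bar u]_{C^{0,\theta}}\ge c\,\frac{\varepsilon_k\eta_k^{1/2-\theta}}{|\log\eta_k|},\qquad\|\nabla\bar u\|_{L^r}\ge c\,\frac{\varepsilon_k\eta_k^{1/r-1/2}}{|\log\eta_k|}.$$
By (6.3), both quantities are infinite if $\theta>1/2$ and $r>2$.

*Step 4: the operator $-\Delta+1$.* Let $\Omega$ coincide with $\{x_n>0\}$ near the origin, and put $(s,t)=(x_1,x_n)$. If $n\ge3$, multiply each $\chi_k$ by a fixed cutoff in the remaining variables. By (6.2), $A(\chi_kW^{\eta}(\cdot-s_k))$ is bounded in $C^{1,1/4}(\overline\Omega)$ and $A(\chi_k\Phi^{\eta}(\cdot-s_k))$ is bounded in $C^{0,1/4}(\overline\Omega)$, uniformly for small $\eta$. By the Schauder estimates, $E^*$ gains one derivative. The same construction thus gives $e\in C^{2,1/4}$ and $h\in C^{1,1/4}$, which suffices for (A2). □

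In this example, an interval of length $\eta_k$ separates the active set of the state bound from that of the control bound. The loss of regularity occurs as these intervals shrink.

We now turn to the choice of the neighbourhood in sufficient optimality conditions.

**Theorem 6.2.** *Assume (A1)–(A3). Let $\bar u$ be feasible and satisfy (S), and let $0\le\delta<1/2$. Suppose that*

$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^2(\Gamma)}^2 \tag{6.4}$$

*for all feasible $u$ in an $L^\infty(\Gamma)$-neighbourhood of $\bar u$. Then (6.4) holds, with the same $\delta$, for all feasible $u$ in an $L^2(\Gamma)$-neighbourhood of $\bar u$.*

*Proof.* The control $\bar u$ is stationary, hence continuous. The functional $J_\delta=J-\delta\|\cdot-\bar u\|_2^2$ is weakly lower semicontinuous on the feasible set, which is weakly compact. Let $u_j$ minimize $J_\delta$ among the feasible controls with $\|u-\bar u\|_2\le1/j$. If the assertion fails, then $J_\delta(u_j)<J_\delta(\bar u)$ for all $j$.

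The Fritz John rule [7] gives numbers $\alpha_j,\kappa_j\ge0$ and a state multiplier $\mu_j=\mu_{b,j}-\mu_{a,j}$, not all zero, such that $(\Lambda+q_j)\varphi_j=\alpha_jh_{0,j}+\mu_j$ and
$$\int_\Gamma\big(\alpha_ju_j+(\kappa_j-2\delta\alpha_j)(u_j-\bar u)+\varphi_j\big)(u-u_j)\,dS\ge0\qquad\forall u\in\mathcal U^{ad}.$$
Since $u_j\to\bar u$ in $L^p$, condition (S) holds at $u_j$ with a uniform margin for large $j$. Inserting $u=u_0$ therefore gives $\|\mu_j\|\le C(\alpha_j+\kappa_j)$. We may thus normalize so that $(1-2\delta)\alpha_j+\kappa_j=1$. All multipliers are then bounded, and
$$u_j=\Pi_{[u_a,u_b]}(\vartheta_j\bar u-\varphi_j),\qquad\vartheta_j=\kappa_j-2\delta\alpha_j.$$

Repeat the construction of Lemma 3.1 with $\varphi_j-\vartheta_j\bar u$ in place of $\bar\varphi$. Each of the resulting functions $\ell_j,m_j,e_j$ is the sum of a term bounded in $W^{1,p}$ and a uniformly smooth multiple of $\bar u$. These sequences are therefore relatively compact in $C(\Gamma)$. By Lemma 5.2, the $u_j$ are equicontinuous near their contact sets. Away from these sets they are equicontinuous by the projection formula. Hence $u_j\to\bar u$ uniformly, which contradicts the hypothesis. □

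For problems satisfying (A1)–(A3) and (S), any sufficient condition that yields quadratic growth in an $L^\infty$-ball therefore yields it in an $L^2$-ball. This applies in particular to the conclusions of [11, Theorems 5.1 and 5.2]. The case $\delta=0$ covers local solutions without any growth.

## 7. Appendix

### 7.1. A Gaussian inequality for disjoint traces

Write $X=(x,t)\in\mathbb R^n_+=\mathbb R^{n-1}\times(0,\infty)$ and $d\mathfrak g=e^{-|X|^2/2}dX$. Put
$$\mathcal R(U)=\int|\nabla U|^2d\mathfrak g\Big/\int U^2d\mathfrak g.$$

**Lemma 7.1.** *If $U_1,U_2\in H^1(\mathbb R^n_+,\mathfrak g)$ are nonnegative and nonzero, and $U_1U_2=0$ on $\{t=0\}$, then $\mathcal R(U_1)+\mathcal R(U_2)\ge1$.*

Call four nonnegative functions on a product of intervals *ordered* if

$$f_1(\sigma)f_2(\sigma')\le f_3(\sigma\wedge\sigma')f_4(\sigma\vee\sigma')\qquad\text{for all }\sigma,\sigma', \tag{7.1}$$

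where minima and maxima are taken coordinatewise. We use two published results.

- The four functions theorem [1], [18, Theorem 2.1]: (7.1) implies $\int f_1\int f_2\le\int f_3\int f_4$.
- The heat kernel of the line and the Neumann heat kernel of an interval are totally positive [17]. In particular, four copies of either kernel are ordered as functions of the two space variables.

*Proof. Step 1: reduction to the plane.* If one trace vanishes, odd reflection and the Gaussian Poincaré inequality show that the corresponding quotient is at least one.

Otherwise, apply Ehrhard's rearrangement [12] for each fixed $t$. It replaces $U_1(\cdot,t)$ by an equimeasurable nondecreasing function of $x_1$, and $U_2(\cdot,t)$ by a nonincreasing one. It preserves the Gaussian $L^2$-norm and does not increase the Dirichlet integral in $x$. Being an $L^2$-contraction, it does not increase the norm of $\partial_tU_i$, and it commutes with taking traces.

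We may therefore assume that $n=2$ and that, for some $\beta\in\mathbb R$, the trace of $U_1$ vanishes for $x<\beta$ and that of $U_2$ for $x>\beta$. Let $\lambda_1,\lambda_2$ be the minima of $\mathcal R$ under these two conditions. They are attained by positive functions $V_1,V_2$, which solve
$$-\Delta V_i+X\cdot\nabla V_i=\lambda_iV_i$$
with the Neumann condition on the remaining half-line. After a reflection we may assume $\beta\ge0$, and then $\lambda_1\ge\lambda_2$. We may also assume $\lambda_1<1$. The main point is to prove

$$\nabla V_1\cdot\nabla V_2\ge0. \tag{7.2}$$

*Step 2: the derivatives of $V_i$.* Write $x-\beta+it=e^{\rho+i\theta}=(\xi_1+i\xi_2)^2$, with $(\rho,\theta)\in\Sigma=\mathbb R\times(0,\pi)$. In the variables $\xi$, the equation has smooth coefficients and is invariant under reflection in both axes. So $V_i$ extends to a smooth solution that is odd in $\xi_i$ and even in the other variable. By Hopf's lemma, $V_i=c_i\xi_i+O(|\xi|^3)$ with $c_i>0$. Define
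$$(\Psi_1,\Psi_2,\Psi_3,\Psi_4)=2e^{(\beta^2-|X|^2)/4}\Big(\frac{\partial_xV_1}{c_1},\,-\frac{\partial_xV_2}{c_2},\,\frac{\partial_tV_2}{c_2},\,\frac{\partial_tV_1}{c_1}\Big).$$
Differentiating the equation shows that each of these functions solves
$$-\Delta_{\rho,\theta}\Psi+\mathcal Q_\lambda\Psi=0\ \text{ in }\Sigma,$$
where
$$\mathcal Q_\lambda=e^{2\rho}\Big(\frac{|X|^2}4-\lambda\Big)=\frac{e^{4\rho}}4+\frac\beta2e^{3\rho}\cos\theta+\Big(\frac{\beta^2}4-\lambda\Big)e^{2\rho}.$$

Say that a boundary condition has type $0$ if it is Neumann at $\theta=0$ and Dirichlet at $\theta=\pi$, and type $1$ in the opposite case. The derivative $\partial_x$ preserves the type. The derivative $\partial_t$ exchanges it, because the equation gives $\partial_t^2V_i=0$ on the Dirichlet part. For $\Psi_1,\dots,\Psi_4$, the types $j$ and parameters $\lambda$ are thus

$$(j,\lambda)=(0,\lambda_1),\quad(1,\lambda_2),\quad(0,\lambda_2),\quad(1,\lambda_1). \tag{7.3}$$

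Put
$$\omega_0=e^{-\rho/2}\cos(\theta/2)\,1_{\{\rho<0\}},\qquad\omega_1=e^{-\rho/2}\sin(\theta/2)\,1_{\{\rho<0\}}.$$
The expansion at $\xi=0$ gives $\Psi=\omega_j+O(e^{\rho/2})$ as $\rho\to-\infty$. Together with $\nabla V_i\in L^2(\mathfrak g)$, this shows that $\Psi-\omega_j\in L^2(\Sigma)$.

*Step 3: a semigroup formula.* Let $\mathcal H=-\Delta+\mathcal Q_\lambda$ in $L^2(\Sigma)$, with boundary condition of type $j$. The ground state inequality for the harmonic oscillator in the half-plane reads $\int u^2dX\le\int(|\nabla u|^2+|X|^2u^2/4)\,dX$. With conformal invariance and the Poincaré inequality in $\theta$, it gives
$$\langle\mathcal Hu,u\rangle\ge(1-\lambda)\int_\Sigma|\nabla u|^2\ge\frac{1-\lambda}4\int_\Sigma u^2.$$
Since $\mathcal Q_\lambda$ is bounded below, the kernel of $e^{-T\mathcal H}$ lies between zero and $e^{CT}$ times the Neumann heat kernel of $\Sigma$. It can therefore be applied to $\omega_j$ and $\Psi$.

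Let $\chi_N(\rho)$ be a smooth step from $0$ to $1$ on $[-N-1,-N]$. By Caccioppoli's inequality, $\chi_N\Psi$ lies in the domain of $\mathcal H$. The function $\mathcal H(\chi_N\Psi)$ is supported in $-N-1\le\rho\le-N$ and has norm $O(e^{N/2})$. In the identity
$$\chi_N\Psi-e^{-T\mathcal H}(\chi_N\Psi)=\int_0^Te^{-\tau\mathcal H}\mathcal H(\chi_N\Psi)\,d\tau,$$
the right-hand side tends to zero locally as $N\to\infty$, by the Gaussian decay of the kernel. Thus $e^{-T\mathcal H}\Psi=\Psi$, and

$$\Psi-e^{-T\mathcal H}\omega_j=e^{-T\mathcal H}(\Psi-\omega_j)\to0\quad\text{in }L^2(\Sigma)\text{ as }T\to\infty. \tag{7.4}$$

*Step 4: propagation of (7.1).* Approximate $\mathcal H$ by $\mathcal H^\varepsilon=-\Delta+\mathcal Q_\lambda+\mathcal P_j$ with pure Neumann conditions, where
$$\mathcal P_0=\varepsilon^{-2}1_{\{\theta>\pi-\varepsilon\}},\qquad\mathcal P_1=\varepsilon^{-2}1_{\{\theta<\varepsilon\}}.$$
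The forms converge in the sense of Mosco as $\varepsilon\to0$. Indeed, bounded energy and bounded $L^2$-norm force the squared trace norm on the penalized side to be $O(\varepsilon)$, and functions vanishing near that side are dense in the limiting form domain. Hence the semigroups converge strongly.

We have $\partial_\rho\partial_\theta\mathcal Q_\lambda\le0$, and $\mathcal Q_{\lambda_1}-\mathcal Q_{\lambda_2}$ is a nonincreasing function of $\rho$. Therefore
$$\mathcal Q_{\lambda_1}(\sigma)+\mathcal Q_{\lambda_2}(\sigma')\ge\mathcal Q_{\lambda_2}(\sigma\wedge\sigma')+\mathcal Q_{\lambda_1}(\sigma\vee\sigma').$$
Moreover, $\mathcal P_0$ is nondecreasing and $\mathcal P_1$ is nonincreasing. The four functions $e^{-\tau(\mathcal Q_\lambda+\mathcal P_j)}$ corresponding to (7.3) are thus ordered, and multiplication by them preserves (7.1). The Neumann heat semigroup of $\Sigma$ also preserves (7.1), by the two results quoted above. Finally, the quadruple $1_{\{\rho>-N\}}(\omega_0,\omega_1,\omega_0,\omega_1)$ is ordered.

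Applying the Trotter products for the four semigroups $e^{-T\mathcal H^\varepsilon}$ to this quadruple therefore gives an ordered quadruple. In particular, $f_1f_2\le f_3f_4$ holds pointwise. This last inequality is preserved by $L^2$-limits and by monotone limits. Pass to the Trotter limit, and then let $\varepsilon\to0$, $N\to\infty$ and $T\to\infty$, in this order. By (7.4) we obtain $\Psi_1\Psi_2\le\Psi_3\Psi_4$, which is (7.2).

*Step 5: conclusion.* Test the equation for $V_1$ with $\min(t,N)V_2$ and that for $V_2$ with $\min(t,N)V_1$, and add. By (7.2),
$$(\lambda_1+\lambda_2)\int\min(t,N)V_1V_2\,d\mathfrak g\ge\int_{\{t<N\}}\partial_t(V_1V_2)\,d\mathfrak g.$$
Since $V_1V_2=0$ on $\{t=0\}$, we have $\int\partial_t(V_1V_2)\,d\mathfrak g=\int tV_1V_2\,d\mathfrak g\in(0,\infty)$. Letting $N\to\infty$ gives $\lambda_1+\lambda_2\ge1$. □

### 7.2. Proof of the two-phase theorem

We prove both parts of Theorem 4.5 together and refer to them as Case I and Case II. By scaling, assume $|-\phi|_{\mathcal S}\le1$, $|\phi_+|_{\mathcal S}\le1$ and, in Case II, $B\phi_+\le1$. Fix $x_0\in\Gamma$ and put
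$$c=\phi_+(x_0),\qquad h_1=(\phi-c)_+=(\phi_+-c)_+,\qquad h_2=(c-\phi)_+.$$
Then $h_1h_2=0$, and $|h_i|_{\mathcal S}\le C$ by Lemma 4.2. In Case II we also have $Bh_1\le1$.

Define $U_i(x,t)=T_th_i(x)$, except that in Case II we take $U_1=T_th_1+t$. Then $U_i\ge0$, $(\partial_t^2-\mathcal D)U_i\ge0$, and $-\partial_tU_i\le T_tF_i$ with $\|F_i\|_p\le C$. In Case II we may take $F_1=0$. Integrate by parts over $\{t>\varepsilon\}$ and let $\varepsilon\to0$. This shows that $U_i$ is bounded in $H^1(\Gamma\times(0,1))$ and that

$$\int\operatorname{diag}(\mathfrak a,1)\nabla U_i\cdot\nabla(\zeta U_i)\,dS\,dt\le\int_\Gamma F_i\,\zeta h_i\,dS \tag{7.5}$$

for smooth $\zeta\ge0$ with compact support in $\Gamma\times[0,1)$.

*Step 1: a differential inequality.* Choose coordinates centred at $x_0$ in which $\mathfrak a(x_0)=I$. After division by a constant, the coefficient matrix in (7.5), including the surface density, is $I+O(|X|)$. Let $\chi$ be a fixed cutoff in these coordinates, equal to one near $X=0$. Put $Y_i=\chi U_i$ and
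$$\mathcal G_\tau=\tau^{-n/2}e^{-|X|^2/4\tau},\qquad N_i(\tau)=\int_{\mathbb R^n_+}Y_i^2\mathcal G_\tau,\qquad D_i(\tau)=2\tau\int_{\mathbb R^n_+}|\nabla Y_i|^2\mathcal G_\tau.$$
Throughout, $0<\tau\le\tau_0$, where $\tau_0$ is small and independent of $x_0$. Lemma 7.1 and scaling give

$$D_1/N_1+D_2/N_2\ge1\qquad\text{if }N_1N_2>0. \tag{7.6}$$

Since $\mathcal G_\tau$ solves the heat equation with the Neumann condition, $\tau N_i'=-2\tau\int Y_i\nabla Y_i\cdot\nabla\mathcal G_\tau$. Insert $\zeta=2\tau\chi^2\mathcal G_\tau$ in (7.5). Up to error terms, the left-hand side is $D_i-\tau N_i'$. The remaining terms are estimated as follows.

- The terms containing $\nabla\chi$ are $O(\tau^2)$.
- The deviation of the coefficients from $I$ contributes at most $C\tau^{3/10}(N_i+D_i)$ on $\{|X|\le\tau^{2/5}\}$, and $O(\tau^2)$ elsewhere.
- By Hölder's inequality and the scaled trace inequality $\tau^{1/2}\int_{\{t=0\}}Y_i^2\mathcal G_\tau\le C(N_i+D_i)$, the right-hand side is at most $C\|F_i\|_p\,\tau^{\gamma/2}(N_i+D_i)^{1/2}$.

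Using Young's inequality and $\gamma>3/4$, we arrive at
$$\tau N_i'\ge D_i-C\tau^{1/8}(N_i+D_i)-C\|F_i\|_p^2\,\tau^{5/8}-C\tau^2.$$
It follows that

$$\frac{\tau N_i'}{N_i}\ge(1-C\tau^{1/8})\frac{D_i}{N_i}-C\tau^{1/8}\qquad\text{whenever }N_i\ge\tau^{1/2}. \tag{7.7}$$

In Case II, (7.7) holds for $i=1$ and all $\tau\le\tau_0$. Indeed, $F_1=0$, and $U_1\ge t$ gives $N_1\ge\tau/C$.

*Step 2: comparison of the phases.* Let $r=\tau^{1/2}$ and $\alpha_i=T_rh_i(x_0)$. By (3.1), $\alpha_i^2\le CN_i$. By (4.1) and (3.1),
$$T_th_1(x)\le T_{t+r}h_1(x)+Cr^\gamma\le C(1+|X|/r)^{n+1}\alpha_1+Cr^\gamma,$$
so that $N_1\le C(\alpha_1^2+\tau^\gamma)$. Since $-\phi\in\mathcal S$ and $\phi(x_0)\le c$, we also have
$$\alpha_1-\alpha_2=T_r(\phi-c)(x_0)\le Cr^\gamma.$$
Together, these estimates give

$$N_1\le C\max(N_2,\tau^{1/2}). \tag{7.8}$$

*Step 3: decay.* In Case I, put $\tilde N_i=\max(N_i,\tau^{1/2})$. Where both $N_i$ exceed $\tau^{1/2}$, (7.6) and (7.7) show that the sum of the two quantities $\tau\tilde N_i'/\tilde N_i$ is at least $1-C\tau^{1/8}$. At almost every other $\tau$, one of them equals $1/2$ and the other is at least $-C\tau^{1/8}$. Integration from $\tau$ to $\tau_0$ gives $\tilde N_1\tilde N_2\le C\tau^{1/2}$. By (7.8), $N_1\le C\tau^{1/4}$, and hence $\alpha_1\le Cr^{1/4}$.

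In Case II, put $Z=N_1N_2/\tau$. Where $N_2\le\tau^{1/2}$, (7.8) gives $N_1\le C\tau^{1/2}$ and $Z\le C$. On each maximal interval where $N_2>\tau^{1/2}$, (7.6) and (7.7) give $\tau Z'/Z\ge-C\tau^{1/8}$. At the right endpoint of such an interval, either $\tau=\tau_0$ or $N_2=\tau^{1/2}$, so $Z\le C$ there. Hence $Z\le C$ on the whole interval, and (7.8) yields $N_1^2\le CN_1N_2\le C\tau$. Thus $N_1\le C\tau^{1/2}$ for all $\tau\le\tau_0$, and $\alpha_1\le Cr^{1/2}$.

Finally, for $|x-x_0|\le r$,
$$\phi_+(x)-\phi_+(x_0)\le h_1(x)\le T_rh_1(x)+Cr^\gamma\le C\alpha_1+Cr^\gamma.$$
The constants do not depend on $x_0$. Exchanging $x$ and $x_0$ completes the proof. □

## References

[1] Ahlswede, R. and Daykin, D. E.: An inequality for the weights of two families of sets, their unions and intersections. Z. Wahrsch. Verw. Gebiete 43 (1978), pp. 183–185.

[2] Alt, H. W., Caffarelli, L. A., and Friedman, A.: Variational problems with two phases and their free boundaries. Trans. Amer. Math. Soc. 282 (1984), pp. 431–461.

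[3] Athanasopoulos, I. and Caffarelli, L. A.: Optimal regularity of lower dimensional obstacle problems. Zap. Nauchn. Sem. POMI 310 (2004), pp. 49–66.

[4] Brezis, H. and Nirenberg, L.: $H^1$ versus $C^1$ local minimizers. C. R. Acad. Sci. Paris Sér. I 317 (1993), pp. 465–472.

[5] Caffarelli, L. A. and Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Scuola Norm. Sup. Pisa (4) 6 (1979), pp. 151–184.

[6] Caffarelli, L. A. and Kenig, C. E.: Gradient estimates for variable coefficient parabolic equations and singular perturbation problems. Amer. J. Math. 120 (1998), pp. 391–439.

[7] Casas, E.: Boundary control of semilinear elliptic equations with pointwise state constraints. SIAM J. Control Optim. 31 (1993), pp. 993–1006.

[8] Casas, E., de los Reyes, J. C., and Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. 19 (2008), pp. 616–643.

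[9] Casas, E., Mateos, M., and Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. 20 (2014), pp. 803–822.

[10] Casas, E. and Tröltzsch, F.: Recent advances in the analysis of pointwise state-constrained elliptic optimal control problems. ESAIM Control Optim. Calc. Var. 16 (2010), pp. 581–600.

[11] Casas, E., Tröltzsch, F., and Unger, A.: Second order sufficient optimality conditions for some state-constrained control problems of semilinear elliptic equations. Preprint 97-19, TU Chemnitz; SIAM J. Control Optim. 38 (2000), pp. 1369–1391. Numbering follows the preprint.

[12] Ehrhard, A.: Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. Ann. Sci. École Norm. Sup. (4) 17 (1984), pp. 317–332.

[13] Frehse, J.: Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. Abh. Math. Sem. Univ. Hamburg 36 (1971), pp. 140–149.

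[14] Friedland, S. and Hayman, W. K.: Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions. Comment. Math. Helv. 51 (1976), pp. 133–161.

[15] Gong, W. and Tan, Z.: A new finite element method for elliptic optimal control problems with pointwise state constraints in energy spaces. arXiv:2306.03246.

[16] Hager, W. W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. 17 (1979), pp. 321–338.

[17] Karlin, S. and McGregor, J.: Coincidence probabilities. Pacific J. Math. 9 (1959), pp. 1141–1164.

[18] Karlin, S. and Rinott, Y.: Classes of orderings of measures and related correlation inequalities. I. J. Multivariate Anal. 10 (1980), pp. 467–498.

[19] Krumbiegel, K., Meyer, C., and Rösch, A.: A priori error analysis for state constrained boundary control problems, Parts I and II. WIAS Preprints 1393 and 1394, Berlin, 2009.

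[20] Lieberman, G. M.: Oblique Derivative Problems for Elliptic Equations. World Scientific, 2013.

[21] Nhu, V. H., Tuan, N. Q., Giang, N. B., and Huong, N. T. T.: Lipschitz continuity of solutions and corresponding multipliers to distributed and boundary semilinear elliptic optimal control problems with mixed pointwise control-state constraints. arXiv:2105.09857.

[22] Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W. (Eds.): NIST Handbook of Mathematical Functions. Cambridge University Press, 2010.

[23] Taylor, M. E.: Partial Differential Equations II and III. 2nd edition, Springer, 2011.

[24] Terracini, S., Verzini, G., and Zilio, A.: Uniform Hölder bounds for strongly competing systems involving the square root of the laplacian. J. Eur. Math. Soc. 18 (2016), pp. 2865–2924; arXiv:1211.6087.
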